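# Agents Robust to Population Shifts Learn Counterfactual World Models in Mediated Full-Support POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that robustness to distribution shifts requires a causal model describe each shift to the agent as an intervention, and they recover interventional knowledge. We study shifts in which nothing is intervened on: the population is reweighted according to its logged actions and observations. An agent whose actions do not affect its observations can adapt to all such shifts without knowing its environment. We prove that under mediation it must know counterfactuals.

The setting is a finite, time-homogeneous POMDP started in steady state. Its structural noise has full support, and every action has a known outcome that makes it, in hindsight, the only sure way to the top reward. Suppose that, for every shift and horizon, the agent's regret at each history it reaches stays below a constant set by the task. Then its policies, together with the law of the observed variables it cannot affect, determine exactly the joint distribution of what any two action sequences would produce for the same individual. This distribution also suffices for optimal adaptation. With $k$ logs per individual, the same holds for $k+1$ action sequences. Under full observability, and for almost all parameters, we also recover the parents and conditional probabilities of every variable the agent can affect, including the children of its decisions.

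## 1 Introduction

Consider a driving agent whose test scenarios are resampled from fleet logs, with extra weight on those in which an earlier controller nearly crashed. No causal mechanism has changed, only the frequency of each kind of scenario. A weather forecaster evaluated on the new scenarios can read everything it needs from the reweighted logs. The driving agent cannot. The logs show what happened when the earlier controller swerved, and the agent needs to know what would have happened in those same scenarios had it braked. In this paper we show that agents robust to such shifts must carry a counterfactual model of their environment, and that this model can be elicited from their decisions.

Causal knowledge is commonly divided into observational, interventional and counterfactual levels, and the lower levels almost never determine the higher ones [Pearl, 2009, Bareinboim et al., 2022]. Harm, blame and probabilities of causation are defined at the third level. It therefore matters which level a capable agent is forced to reach.

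Richens and Everitt [2024] proved that the policies of an agent robust to all mixtures of local interventions determine a causal Bayesian network. Ceriscioli and Mohan [2025] extended this to mediated tasks, in which decisions affect the environment. These results leave three questions open.

- The shifts are themselves interventions, applied even to hidden variables. Is causal knowledge necessary when shifts are described statistically? Richens and Everitt name selection bias as a shift outside their framework.
- Ceriscioli and Mohan assume that the children of the decision and their Conditional Probability Tables (CPTs) are known, and show that their oracle cannot identify them in general. Is there a form of robustness that forces an agent to know the effects of its own actions?
- Both results stop at the interventional level, as do the corresponding results for goal-directed agents [Richens et al., 2025, Nayebi, 2026]. Can robustness require more?

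We answer all three questions for sequential tasks, under Assumptions A1–A4 of Section 3.1. As in the earlier work, an agent has *learned* a quantity if the quantity can be recovered from its policies. Appendix A.4 gives a detailed comparison. Our contributions are the following.

1. We prove that an agent robust to population shifts has learned the counterfactual law of its observations, given the law of the observed variables that it cannot affect. Hidden variables are allowed. Recovery is exact in the limit of long horizons, even if the agent has constant regret at each decision (Section 3.1).
2. For almost all fully observed environments, we characterize what is learned: the parents and CPTs of all affected variables, and a specified set of their counterfactuals. For agents with small expected regret, a single horizon of $n+5$ steps suffices with $n$ variables (Section 3.2).
3. We show that in fully observed mediated tasks, complete interventional knowledge does not suffice for this robustness (Section 3.3).

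## 2 Preliminaries

We represent a Partially Observable Markov Decision Process (POMDP) as an influence diagram unrolled over time, as Ceriscioli and Mohan [2025] do. Counterfactuals are defined through response functions [Balke and Pearl, 1994].

**Definition 1** (Structural POMDP). At each time $t\in\mathbb Z$ there is a decision $D_t\in\mathcal A$ and there are chance nodes $X_{1,t},\dots,X_{n,t}$. All domains are finite, with at least two elements. The parents of $X_{i,t}$ lie among $D_t$ and the chance nodes at times $t-1$ and $t$. The graph is acyclic and is the same at all times. We have
$$X_{i,t}=f_{i,t}(Pa_{X_{i,t}}),$$
where the random functions $f_{i,t}$ are independent and $f_{i,t}$ has law $\mu_i$. A fixed nonempty subset of the variables is observed.

We write $S_t=F_t(S_{t-1},D_t)$ for the state and $O_t=\phi(S_t)$ for its observed part. A *unit*, such as a scenario or a patient, is a realization of all the $f_{i,t}$. Up to time $0$ a default action $d_0$ is applied, so $S_0$ is in steady state. Appendix A.1 shows that this is well defined under A1. With horizon $H$, the agent receives
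$$\sum_{t=1}^H\gamma^{t-1}u(D_t,O_t),$$
where $u$ takes values in $[0,1]$ and $\gamma\in(0,1]$.

A variable is *affected* if its nodes are descendants of decisions. Observed variables that are not affected are *background* variables, and $P_W$ denotes the law of the process they form. We call the task *mediated* if some observed variable is affected.

A *run* of length $L$ is a sequence $z=(o_0,a_1,o_1,\dots,a_L,o_L)$. Let $[z]$ be the event that the unit produces these observations when given these actions. For a tuple $\mathbf z=(z^1,\dots,z^j)$ of runs of equal length, put $[\mathbf z]=\bigcap_i[z^i]$.

**Definition 2** ($j$-world law). The *$j$-world law* is the function $K(\mathbf z)=\Pr[\mathbf z]$ on $j$-tuples of runs. A tuple is *compatible* if $K(\mathbf z)>0$.

The one-world law is the usual action-conditioned world model. The two-world law is counterfactual. For example, it gives the probability that a unit which failed under one plan would have succeeded under another.

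**Modeling distribution shifts.** Suppose that each unit has a record, produced by a logging policy that tries every action with positive probability. Keeping units with a probability that depends on their records is selection bias on recorded variables. It changes the distribution of records and preserves the distribution of the unit given its record.

**Definition 3** (Population shift). A *$k$-record population shift* with horizon $H$ is a distribution $Q$ on compatible $k$-tuples of runs of length $H$. The shifted population is
$$\Pr\nolimits_Q=\sum_{\mathbf r}Q(\mathbf r)\Pr(\,\cdot\mid[\mathbf r]).\tag{1}$$

The basic case is $k=1$. Larger $k$ describes selection on several trials of the same unit, such as several runs on one simulator seed. Shorter tuples are regarded as $k$-tuples by repeating a run.

An *agent* is a map $Q\mapsto\pi_Q$, where $\pi_Q(c\mid h)$ is the probability of action $c$ after history $h$. The agent is told $Q$ and faces a unit drawn from $\Pr_Q$. It does not see that unit's record.

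For $\Pr_Q[h]>0$, let $V_Q(h,c)$ be the largest expected remaining return under $\Pr_Q(\cdot\mid[h])$ among continuations that begin with $c$. Discounting starts at the current step.

**Definition 4** (Robust agent). An agent is *$\delta$-robust* to $k$-record shifts if
$$\sum_c\pi_Q(c\mid h)\Big(\max_{c'}V_Q(h,c')-V_Q(h,c)\Big)\le\delta\tag{2}$$
for every such shift $Q$, of every horizon, and every nonterminal history $h$ that $\pi_Q$ reaches with positive probability.

An agent that maximizes expected return under every shift is $0$-robust. Nothing is required at histories the agent does not reach.

**Proposition 1.** *Fix $u$ and $\gamma$. A single agent is optimal under every population shift in every unmediated task with the given actions and observations.*

*Proof.* A unit produces the same observations under all actions. Their law under $\Pr_Q$ is therefore the law of the observations in the first record under $Q$. Optimize against this law. $\square$

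## 3 Learning Counterfactual Models with Adaptable Agents

Section 3.1 presents LearnCF, which elicits counterfactual probabilities from a robust agent. Section 3.2 treats fully observed environments. Section 3.3 compares population shifts with interventions.

### 3.1 LearnCF algorithm for eliciting counterfactual knowledge

*Assumption on the environment*

**A1** Each $\mu_i$ gives positive probability to every function from parent values to values of $X_i$.

This holds for almost all parameters. Fix $0<\eta\le\prod_i\min_f\mu_i(f)$.

*Assumptions on the utility*

**A2** For each action $a$ we know an observation $o_a$ with $u(a,o_a)=\max u$.

**A3** There is $g>0$ such that, for all actions $c\ne a$ and all states $s,y$ with $\phi(y)=o_a$,
$$\mathbb E\big[u(c,\phi(F_t(s,c)))\mid F_t(s,a)=y\big]\le u(a,o_a)-g.\tag{3}$$

Thus, if $a$ achieved its best outcome, any other action would have been worse on average. This plays the role of domain dependence. Given A1, suitable $o_a$ and $g$ exist in two standard cases.

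- The utility is a nonconstant function of observed children of the decision. Changing the action reads different entries of their response functions, which can take any values.
- The utility is $\mathbb 1[D_t=X_t]$ for an observed variable $X$ with domain $\mathcal A$. With positive conditional probability, changing the action leaves $X$ unchanged.

*Assumption on the agent*

**A4** We can query an agent that is $\delta$-robust to $k$-record shifts, with $\delta<g/2$.

Fix $0<\rho\le g-2\delta$. The algorithm uses the lower bounds $\eta$ and $\rho$. It does not use the hidden variables, the graph, the discount factor, or any further information about $u$.

#### 3.1.1 Algorithm formulation

The main subroutine estimates $K(\mathbf z,z')/K(\mathbf z)$, where $\mathbf z$ is a compatible tuple of at most $k$ runs and $z'$ is another run, all of length $L$. Fix distinct actions $a,b$ and an observation $\bar o\neq o_a$. Put
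$$m=\Big\lceil\frac1\eta\ln\frac4{\eta\rho}\Big\rceil,\qquad H=L+m+1,\qquad\lambda=\frac{\rho}{2(H+1)}.$$
Let $v$ consist of $m$ copies of the step $(a,\bar o)$, and let $h=z'v$. We use three kinds of records.

- The *test record* $\mathbf r^+$ appends $v$ and then $(a,o_a)$ to each run of $\mathbf z$.
- The *reference record* $r^-$ appends $(b,o_b)$ to $h$.
- For $1\le t<H$, the *steering record* $r_t$ has the actions of $r^-$ and agrees with $h$ through time $t-1$. From time $t$ on, each action $c$ is followed by $o_c$.

Writing $\langle r\rangle$ for a point mass, define for $x>0$
$$Q_x\ \propto\ \sum_{t=1}^{H-1}\lambda^t\langle r_t\rangle+\lambda^H\,\frac{\langle\mathbf r^+\rangle+x\langle r^-\rangle}{1+x}.\tag{4}$$

The steering records lead the agent along $h$, and all of them are ruled out when it arrives. The reference record then recommends $b$, and under it $h$ has likelihood one. The test record recommends $a$, and under it the likelihood of $h$ is a counterfactual probability. The last decision compares this probability with $x$.

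---
**Algorithm 1** Test$(\mathbf z,z')$

1. Set $x\leftarrow8/\rho$.
2. If $\pi_{Q_x}(b\mid h)\le1/2$, **return** $x$.
3. If $x\le\rho\eta^{L+3}/8$, **return** $0$. Otherwise halve $x$ and go to line 2.
---

The output $\hat T(z'\mid\mathbf z)$ is accurate only up to a constant factor, but this factor does not grow with $L$. Distributions within a constant factor of each other have the same long-run frequencies. LearnCF uses this to remove the error.

---
**Algorithm 2** LearnCF

**Input:** a tuple $\mathbf z^*$ of $k+1$ runs of length $t$, the background law $P_W$, and an integer $N\ge2$.
**Output:** an estimate of $K(\mathbf z^*)$.

1. Set $\ell=\lceil\eta^{-1}\ln N\rceil$ and $L=N(\ell+t)$. All runs below have length $L$.
2. For $j=1,\dots,k$, compute $\hat T(z'\mid\mathbf z)$ for every run $z'$ and every compatible $j$-tuple $\mathbf z$. Single runs are compatible, and $(\mathbf z,z')$ is declared compatible when $\hat T(z'\mid\mathbf z)>0$.
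3. Form the graph whose edges are the compatible pairs of runs. Declare a variable to be background if no edge changes its value at time $L$.
4. Fix a root in each component. For each run $z$, take a shortest path $z_0,\dots,z_p=z$ from its root and set
$$p_0(z)=\prod_{q=1}^p\frac{\hat T(z_q\mid z_{q-1})}{\hat T(z_{q-1}\mid z_q)}.$$
5. Set $\hat K(z)=P_W(w)\,p_0(z)/\sum_{\tilde z}p_0(\tilde z)$. Here $w$ is the background part of $z$, and $\tilde z$ ranges over the runs with the same component and actions as $z$.
6. Extend $\hat K$ by $\hat K(\mathbf z,z')=\hat K(\mathbf z)\hat T(z'\mid\mathbf z)$, with value $0$ on incompatible tuples.
7. Let $\mathcal Z$ be the set of $(k+1)$-tuples in which the actions of the $j$th run form $N$ identical blocks. Each block consists of $\ell$ default actions followed by the actions of the $j$th run of $\mathbf z^*$.
8. Let $\Phi(\mathbf z)$ be the fraction of blocks whose last $t+1$ observations match $\mathbf z^*$ in all $k+1$ runs. **Return** $\sum_{\mathcal Z}\hat K\Phi\big/\sum_{\mathcal Z}\hat K$.
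---

**Theorem 1.** *Let a structural POMDP and an agent satisfy A1–A4.*

*(a) For $N\ge\max(n,2)$, LearnCF identifies the background variables. Given their law, it returns $K(\mathbf z^*)$ with error at most $C/\sqrt N$, where $C$ depends only on $\eta,\rho,n,k$. Hence the agent and $P_W$ determine the $(k+1)$-world law exactly.*

*(b) Conversely, the $(k+1)$-world law, $u$ and $\gamma$ determine an optimal policy for every $k$-record shift.*

*Proof.* See Appendix A. $\square$

If every observed variable is affected, no background law is needed. In general it cannot be omitted, by Proposition 1, but it is observational information available from the logs.

The equality $u(a,o_a)=\max u$ is used only for steering. If (2) holds at every nonterminal history with $\Pr_Q[h]>0$, reached or not, that equality can be dropped. This allows actions to have different costs.

### 3.2 Implications for fully observed environments

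Suppose now that every variable is observed. Let $M^\circ$ be obtained from the environment $M$ by replacing the background variables with independent uniform variables. Configurations $p^1,\dots,p^j$ of the parents of $X_i$ are *jointly realizable* if they occur at the same time in the runs of some compatible $j$-tuple.

**Theorem 2.** *Let $M$ be fully observed and assume A1–A4.*

*(a) The agent determines the $(k+1)$-world law of $M^\circ$, without knowledge of $P_W$.*

*(b) For every graph and almost all $(\mu_i)$, the agent determines the following for each affected variable $X_i$: its parents, its CPT, and the law of $(f_{i,t}(p^1),\dots,f_{i,t}(p^{k+1}))$ for all jointly realizable $p^1,\dots,p^{k+1}$.*

*(c) Nothing more is determined. Fully observed models satisfying A1 that agree on $u$, $\gamma$, the affected variables and the objects in (b) have the same $\delta$-robust agents.*

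*(d) Two parent configurations are jointly realizable if and only if every parent at which they differ is a decision, or is reached from a decision by a directed path avoiding the parents at which they agree.*

*Proof.* See Appendix B. $\square$

Part (b) includes the children of the decision and their CPTs. It also orients edges between simultaneous affected variables, which the transition function alone does not always do.

Definition 4 constrains the agent at all horizons and at rare histories. The next result requires only small expected regret at one horizon. For states $s,s'$ in which two compatible runs can end, define the *two-world transition kernel* of $M^\circ$ by
$$J(y,y'\mid s,c,s',c')=\Pr\big(F_t(s,c)=y,\ F_t(s',c')=y'\big).$$

**Theorem 3.** *Let $M$ be fully observed and satisfy A1–A3, and fix $H\ge n+5$. There are $C,\varepsilon_0>0$, depending on $M$ and $H$, with the following property. Suppose that the agent's expected return is within $\varepsilon\le\varepsilon_0$ of optimal under every one-record shift of horizon $H$. Then its policies, together with $g$ and $\varepsilon$, determine $J$ with error at most $C\varepsilon$. For almost all $(\mu_i)$, they also determine the parents of every affected variable.*

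*Proof.* See Appendix C. $\square$

### 3.3 Population shifts and interventions

Consider a fully observed environment in which all variables are affected. For almost all parameters, Theorem 2 recovers the whole causal Bayesian network. From it one can compute optimal policies under every mixture of local interventions, for any utility. Transfer in the opposite direction fails.

**Theorem 4.** *(a) Let $M$ be fully observed and mediated, assume A1–A3, and let $\delta<g/2$. There is another model satisfying A1–A3, with the same graph, CPTs and utility, such that no agent is $\delta$-robust to one-record shifts in both.*

*(b) For every $k$ there are two models satisfying A1–A3 that have the same $\delta$-robust agents for $k$-record shifts and, for small $\delta$, no common $\delta$-robust agent for $(k+1)$-record shifts.*

*Proof.* See Appendix D. $\square$

The models in (a) behave identically under all mixtures of local interventions. An optimal policy oracle for those interventions therefore cannot be converted into an agent robust to population shifts. Appendix D also gives a one-step example in which an agent that knows the entire causal Bayesian network loses almost all of the available utility.

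## 4 Conclusions and Future Work

Without mediation, adapting to population shifts requires no model. With mediation, and under A1–A4, it requires a counterfactual one, although the shifts mention only recorded actions and observations. Selection on $k$ records corresponds exactly to counterfactuals over $k+1$ worlds.

These are identification results. The shifts can be extreme, the records must be allowed to contain every action, and the constants can be very large. It remains open what is forced when all records come from one deterministic policy, and whether elicitation can be made efficient. Mechanisms without full support, such as monotone ones, are also not covered.

# A Correctness Proof for LearnCF

## A.1 Setup

Write $u^*=\max u$. We write $X\asymp Y$ if $C^{-1}Y\le X\le CY$ for a constant $C$ depending only on $\eta,\rho,n,k$. A *world* is the evolution of a unit under a fixed action sequence.

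A *reset to $y$* occurs at time $t$ if every $f_{i,t}$ is the constant function $y_i$. By A1 this has probability at least $\eta$ for each state $y$. After a reset, all worlds agree for as long as their actions agree.

Almost surely there is a last reset at or before time $0$. Applying $d_0$ from then on defines $S_0$, as in coupling from the past [Propp and Wilson, 1996]. In particular $\Pr(S_0=y)\ge\eta$ for all $y$, and every single run has positive probability. We use three further facts.

**(F1)** Fix the actions. The probability of an event about states after time $t$, given $S_t=s$, varies with $s$ by a factor of at most $1/\eta$. This follows by summing over $S_{t+1}$, since all transition probabilities lie in $[\eta,1]$.

**(F2)** Condition on the response functions up to time $t$ and on the states $s_{t+1},\dots,s_H$ of one world with actions $(a_\tau)$. The response functions at different times $\tau=t+1,\dots,H$ remain independent, and those at time $\tau$ are conditioned only on $F_\tau(s_{\tau-1},a_\tau)=s_\tau$. Each of these times is therefore a reset with conditional probability at least $\eta$.

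**(F3)** A compatible tuple of runs of length $L$ has probability at least $\eta^{L+1}$. Indeed, its event contains an event that specifies $S_0$ and all response functions at times $1,\dots,L$.

## A.2 Proof

A *trajectory* assigns values to $D_1,\dots,D_L$ and to all chance nodes, observed or hidden, at times $0,\dots,L$. Compatibility of trajectories is defined as for runs.

**Lemma 1.** *Trajectories are compatible if and only if they agree at time $0$ and, whenever two of them differ at a later chance node, those two also differ at one of its parents.*

*Proof.* All worlds share $S_0$ and the response functions, which gives necessity. If the condition holds, the requirements on each response function are consistent. By A1 and independence, they are all met with positive probability. $\square$

Call an observed node at a time in $0,\dots,L$ *fixed* if it is not a descendant of $D_1,\dots,D_L$.

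**Lemma 2.** *Let $L\ge n$. The fixed nodes are the background nodes and some nodes at times below $n$. Two runs lie in the same component of the compatibility graph if and only if they agree on the fixed nodes. Each component has diameter at most $2n^2+1$.*

*Proof.* Ignoring time indices, each affected variable is reached from the decision by a path that visits no variable twice. Its node at time $t$ is therefore reached from a decision by a path within times $t-n+1,\dots,t$. For $t\ge n$ this decision is among $D_1,\dots,D_L$, which proves the first claim. Every descendant of $D_1,\dots,D_L$ at a time $t<n$ also has such a path, since all its paths from these decisions lie within those times.

Compatible runs agree on the fixed nodes. Conversely, take two runs that agree there, and extend them to trajectories using the same hidden values. Divide the chance nodes at which they differ into at most $n^2$ classes, according to the variable and the time modulo $n$.

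We correct one class in two moves. Choose a path as above for each node of the class. These paths occupy disjoint time intervals. First change every node on the paths, giving the endpoints their target values. Then restore all nodes except the endpoints. In each move, the changed set is a union of directed paths starting at decisions, so the trajectories before and after are compatible by Lemma 1.

After all classes are corrected, one more move corrects the decisions. Dropping the hidden values preserves compatibility. $\square$

By (2), if one action is better than all others by more than $2\delta$ at a reached history, the agent takes it with probability above $1/2$. Let $h_t$ be the prefix of $h$ of length $t$, and let $a_t$ be its last action.

The tuple $\mathbf r^+$ is compatible, because resets after time $L$ can produce the appended observations in all of its worlds. Thus $Q_x$ is a valid shift.

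**Lemma 3** (Steering). *For $1\le t<H$, $c\ne a_t$ and $x>0$,*
$$V_{Q_x}(h_{t-1},a_t)-V_{Q_x}(h_{t-1},c)\ge g-\lambda(H+1).$$
*The agent reaches $h$ with positive probability. At $h$, every steering record has posterior probability zero.*

*Proof.* Consider the posterior over the terms of (4) at $h_{t-1}$. A record $r_\tau$ with $\tau<t$ has the same actions as $h$ up to this point. So it either has likelihood zero or agrees with $h$ through time $t-1$, in which case it equals $r_t$. The record $r_t$ has weight $\lambda^t$ and likelihood one. The later terms have total weight at most $\lambda^{t+1}/(1-\lambda)$. Hence the posterior probability $p$ of $r_t$ is at least $1-\lambda$.

Let $\Gamma=\sum_{j=0}^{H-t}\gamma^j\le H$. On $[r_t]$, replaying the remaining actions of $r_t$ earns $\Gamma u^*$ by A2. Therefore
$$V_{Q_x}(h_{t-1},a_t)\ge p\Gamma u^*.$$
Given $[r_t]$, action $c$ has expected immediate reward at most $u^*-g$, by (F2) and A3. Therefore
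$$V_{Q_x}(h_{t-1},c)\le p(\Gamma u^*-g)+(1-p)\Gamma.$$
Subtracting gives the inequality.

Its right side equals $g-\rho/2>2\delta$. Every prefix of $h$ has positive $\Pr_{Q_x}$-probability because of $r^-$. By induction, the agent reaches $h$. Finally, $h$ ends with $\bar o$, whereas each steering record has $o_a$ at that time, under the same actions. $\square$

**Lemma 4.** $\hat T(z'\mid\mathbf z)\asymp K(\mathbf z,z')/K(\mathbf z)$. *In particular, the two sides vanish together.*

*Proof.* Put $\theta=\Pr([h]\mid[\mathbf r^+])$.

**Step 1: comparing $\theta$ with the target.** Let $G$ be the event of the first run of $\mathbf r^+$. Let $E=[\mathbf z]$ and $E'=[\mathbf z]\cap[z']$. Both $E$ and $E'$ are determined by time $L$. By (F1), there is $\beta>0$ such that
$$\eta\beta\Pr(E)\le\Pr(E\cap G)\le\beta\Pr(E),$$
and the same holds for $E'$ with the same $\beta$.

A reset at time $L+1$ makes every world follow the first one through the appended steps that they share. By (F2),
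$$\eta\Pr(E\cap G)\le\Pr[\mathbf r^+]\le\Pr(E\cap G),$$
$$\eta\Pr(E'\cap G)\le\Pr([\mathbf r^+]\cap[h])\le\Pr(E'\cap G).\tag{5}$$
Consequently
$$\eta^2\,\frac{K(\mathbf z,z')}{K(\mathbf z)}\le\theta\le\eta^{-2}\,\frac{K(\mathbf z,z')}{K(\mathbf z)}.\tag{6}$$
By (F3), either $\theta=0$ or $\theta\ge\eta^{L+3}$.

**Step 2: the last decision under each record.** Given $[r^-]$, action $b$ is better than every other action at $h$ by at least $g$, by (F2) and A3.

Suppose $\theta>0$ and condition on $[\mathbf r^+]\cap[h]$. By (F2) and (5), the probability of no reset during $v$ is at most $(1-\eta)^m/\eta\le\rho/4$. If there is a reset, all the worlds are in the same state $s$ at time $H-1$, and the only condition on $F_H$ is $\phi(F_H(s,a))=o_a$. Then A3 gives $a$ an advantage of at least $g$. Without a reset, its advantage is at least $-1$. So $a$ is better than every other action by at least $g-\rho/2$.

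**Step 3: the threshold.** By Lemma 3, only $\mathbf r^+$ and $r^-$ remain at $h$. Their posterior odds are $\theta:x$.

- If $x\ge8\theta/\rho$, then $\mathbf r^+$ has posterior at most $\rho/8$. The advantage of $b$ is at least $g-\rho/4>2\delta$, so $\pi_{Q_x}(b\mid h)>1/2$.
- If $x\le\rho\theta/8$, then $r^-$ has posterior at most $\rho/8$. The advantage of $a$ is at least $g-3\rho/4>2\delta$, so $\pi_{Q_x}(b\mid h)<1/2$.

Since $\theta\le1$, the first query of Algorithm 1 falls in the first case. The algorithm thus returns $0$ if $\theta=0$, and otherwise returns a value in $[\rho\theta/16,\ 8\theta/\rho]$. Now apply (6). $\square$

**Lemma 5.** *For $L\ge n$, lines 2 and 3 of LearnCF identify the compatible tuples and the background variables, and $\hat K\asymp K$ on tuples of at most $k+1$ runs.*

*Proof.* The claim about tuples follows from Lemma 4 by induction on their size. The claim about background variables then follows from Lemma 2.

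For compatible runs, $K(z,z')=K(z',z)>0$. Lemma 4 therefore gives
$$\frac{\hat T(z'\mid z)}{\hat T(z\mid z')}\asymp\frac{K(z')}{K(z)}.$$
The paths in line 4 have length at most $2n^2+1$, so $p_0(z)\asymp K(z)/K(z_0)$. Hence
$$\frac{p_0(z)}{\sum_{\tilde z}p_0(\tilde z)}\asymp\frac{K(z)}{\Pr(E_z)},$$
where $E_z$ is the event that the fixed nodes take their values in $z$.

Clearly $\Pr(E_z)\le P_W(w)$. For a lower bound, require resets at times $0,\dots,n-1$ to states matching $z$. This has probability at least $\eta^n$. By (F1), the remaining background values then match with probability at least $\eta P_W(w)$. Thus $\Pr(E_z)\asymp P_W(w)$, and so $\hat K(z)\asymp K(z)$. At most $k$ further applications of Lemma 4 give the claim for tuples. $\square$

**Proof of Theorem 1.** (a) The function $K$ is a probability distribution on $\mathcal Z$. By Lemma 5, the normalization of $\hat K$ on $\mathcal Z$ is at most $C_1K$, where $C_1$ depends only on $\eta,\rho,n,k$. The error of LearnCF is therefore at most
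$$C_1\,\mathbb E_K\big|\Phi-K(\mathbf z^*)\big|.$$

Let $I_q$ indicate a match in block $q$. Let $I'_q$ be the same indicator computed as if all worlds began that block in one fixed state. The variables $I'_q$ are independent and identically distributed.

A reset during the $\ell$ default steps of the block gives $I_q=I_q'$. Hence $\Pr(I_q\ne I'_q)\le(1-\eta)^\ell\le1/N$. Applying the same coupling to the $\ell$ steps ending at time $0$ gives $|\mathbb EI'_q-K(\mathbf z^*)|\le1/N$. The average of the $I'_q$ has variance at most $1/(4N)$, so
$$\mathbb E_K\big|\Phi-K(\mathbf z^*)\big|\le\frac1{2\sqrt N}+\frac2N.$$
This proves the error bound.

Suppose that two models satisfy A1–A4 with the same agent, the same $d_0$ and $o_a$, and the same background law. Choose common lower bounds $\eta$ and $\rho$. LearnCF then has the same output in both models. Letting $N\to\infty$ shows that their $(k+1)$-world laws agree.

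(b) For every run $h$ of length $H$,
$$\Pr\nolimits_Q[h]=\sum_{\mathbf r}Q(\mathbf r)\frac{K(\mathbf r,h)}{K(\mathbf r)}.\tag{7}$$
Together with $u$ and $\gamma$, these numbers determine $V_Q$ by backward induction. $\square$

## A.3 Algorithmic complexity

Each call to Test makes $O(L\log(1/\eta)+\log(1/\rho))$ queries, and each queried shift has at most $H+1$ atoms. LearnCF enumerates tuples of runs, so its running time is exponential in $kL$.

## A.4 Comparison to earlier work

Reading a probability from the mixture at which a decision changes is the method of Richens and Everitt [2024], also used by Ceriscioli and Mohan [2025]. Those papers intervene on all chance variables and recover mechanisms of hidden variables. We reweight observed records and recover counterfactuals of observed variables. The shift classes differ and our tasks are sequential, so Theorem 2 does not contradict the non-identifiability theorem of Ceriscioli and Mohan.

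Richens et al. [2025], Cifuentes [2026], Nayebi [2026] and the preprint arXiv:2612.45693 extract predictive models from agents that can pursue many goals. Sharpening estimates through repetition and block frequencies appears in that line of work. Nayebi notes that the recovered interventional kernel does not identify counterfactuals. Here the reward function is fixed and counterfactuals are identified.

Definition 3 is a sequential form of an invariance used to transport treatment effects: the law of one potential outcome given another is the same across populations [Huitfeldt et al., 2018, Cinelli and Pearl, 2021, Wu and Mao, 2025]. Wu and Mao identify the joint law from outcome data in several trials under a rank condition. We use an agent's decisions instead.

Oberst and Sontag [2019] and Tsirtsis et al. [2021] evaluate or optimize policies conditional on a logged run, given a structural model. This corresponds to the easy direction, Theorem 1(b). Orienting edges through conditional independences between two coupled copies, as in Appendix B, parallels the use of exchangeable copies by Guo et al. [2023].

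# B Identification in Fully Observed Environments

**Proof of Theorem 2.** Under full observability, runs are trajectories. For a compatible tuple,
$$K(\mathbf z)=\Pr(S_0=s_0)\prod_{t\ge1}\prod_i\mu_i\big\{f:\ f(p^j_{i,t})=x^j_{i,t}\text{ for all }j\big\},\tag{8}$$
where $x^j_{i,t}$ and $p^j_{i,t}$ are the values of $X_{i,t}$ and its parents in run $j$.

**Parts (a) and (c).** By Lemma 1, compatibility depends only on which variables are affected and on their parent sets. Compatible runs agree on $S_0$ and on the background. The corresponding factors of (8) therefore cancel in $K(\mathbf r,h)/K(\mathbf r)$. The remaining factors are objects listed in (b). By (7), this proves (c).

The same cancellation shows that $M$ and $M^\circ$ have the same values $V_Q$, the same expected returns and the same robust agents. They also have the same left sides in (3), since these are computed from such ratios for runs of length one. The bound $\eta$ remains valid in $M^\circ$, whose background law is known. Theorem 1 now gives (a).

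**Part (d).** If the configurations occur in compatible trajectories, start at a parent where they differ. Lemma 1 lets us follow differing nodes backwards to a decision, which gives the required path.

Conversely, choose one such path for each differing parent and translate the paths to positive times. Take two trajectories that have the prescribed parent values and differ exactly on the union of the paths. They are compatible by Lemma 1.

**Part (b).** Fix actions $c\ne c'$, and states $s,s'$ that differ in every affected variable and agree on the background. These states end a compatible pair of length $n$: let the trajectories differ at all decisions and all their descendants. By (a), we know the law in $M^\circ$ of
$$(Y,Y')=\big(F_t(s,c),F_t(s',c')\big).$$

Call a set $B$ of affected variables *closed* if it contains every affected same-time parent of its members. Let $\bar B$ be $B$ together with the background. We claim that, for almost all parameters,
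$$B\text{ is closed}\iff Y'_B\perp\!\!\!\perp Y\mid Y_{\bar B}.\tag{9}$$

Suppose $B$ is closed. Then $(Y_{\bar B},Y'_B)$ is determined by the response functions of $\bar B$. The rest of $Y$ is determined by $Y_{\bar B}$ and the other response functions, which are independent of those of $\bar B$. This gives the conditional independence.

Suppose $B$ is not closed. Then there is a same-time edge $X_j\to X_i$ with $X_i\in B$, and with $X_j$ affected and outside $B$. The conditional independence is a system of polynomial equations in $(\mu_i)$. It suffices to violate it at one point of the product of the closed parameter simplices, since a nonzero polynomial vanishes only on a null set.

Follow affected same-time parents backwards from $X_j$. This yields a path to $X_j$ from an input that is either $D_t$ or an affected node at time $t-1$. By acyclicity, the path does not contain $X_{i,t}$. Label two values in each domain $0$ and $1$, so that the input is $0$ in $(s,c)$ and $1$ in $(s',c')$.

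Let the intermediate nodes of the path copy their predecessors. For independent fair bits $\xi$ and $\zeta$, let $X_j$ be the maximum of its predecessor and $\xi$, and let $X_i=X_j\oplus\zeta$. Make all other affected variables constant. Then
$$Y_j=\xi,\qquad Y_i=\xi\oplus\zeta,\qquad Y_i'=1\oplus Y_i\oplus Y_j.$$
Given $Y_{\bar B}$, the bit $Y_j$ is fair and $Y'_i$ determines it. The independence fails, which proves (9).

The closed sets determine the ancestral order among simultaneous affected variables. Choose a topological order, with the background first. The law of an affected $X_{i,t}$ given $S_{t-1}$, $D_t$ and its predecessors in this order is its CPT. It depends on no non-parent and, for almost all parameters, depends on every parent. This identifies the parents and the CPT.

Finally, take jointly realizable parent configurations. The response function $f_{i,t}$ is independent of the parent values in all worlds. The law of $X_{i,t}$ in $k+1$ worlds, conditional on those parent values, is therefore the law of $(f_{i,t}(p^1),\dots,f_{i,t}(p^{k+1}))$. It is known by (a). $\square$

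# C Recovery from a Single Horizon

**Proof of Theorem 3.** By Appendix B we may assume $M=M^\circ$. Constants in this proof may depend on the model and on $H$. Use the shift (4) with
$$m=1,\qquad L=H-2,\qquad\lambda=\frac g{2(H+1)},\qquad 0<x\le\frac2g.$$
Now $v=(a,\bar o)$, and $\bar o$ is a state. The inequality in Lemma 3 gives steering advantages of at least $g/2$.

**Step 1: the agent follows $h$.** Let $\pi(h')$ be the product of the probabilities that $\pi=\pi_{Q_x}$ assigns to the actions of a history $h'$. By the performance difference identity [Kakade and Langford, 2002], which follows by telescoping, the expected regret equals
$$\sum_{|h'|<H}\gamma^{|h'|}\Pr\nolimits_{Q_x}[h']\,\pi(h')\sum_c\pi(c\mid h')\Big(\max_{c'}V_{Q_x}(h',c')-V_{Q_x}(h',c)\Big).\tag{10}$$
All terms are nonnegative, and $\Pr_{Q_x}[h_{t-1}]\ge\lambda^t$. The term at $h_{t-1}$ gives $\pi(h_{t-1})-\pi(h_t)=O(\varepsilon)$. Thus $\pi(h)\ge1/2$ for small $\varepsilon$.

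**Step 2: the threshold is sharp.** Under both $\mathbf r^+$ and $r^-$, the state before the last decision is $\bar o$. Put $\theta=K(zv,z'v)/K(zv)$ and $U_c=u(c,F_H(\bar o,c))$. For $c\ne b$ define
$$G_c^-=\mathbb E[U_b-U_c\mid F_H(\bar o,b)=o_b],\qquad G_c^+=\mathbb E[U_c-U_b\mid F_H(\bar o,a)=o_a].$$
By A3, $G_c^-\in[g,1]$ and $G_a^+\ge g$. Hence $R=\max_{c\ne b}G_c^+/G_c^-$ lies in $[g,1/g]$. It does not depend on $z$ or $z'$. We have
$$\Pr\nolimits_{Q_x}[h]\big(V_{Q_x}(h,b)-V_{Q_x}(h,c)\big)=\alpha_x\,(xG_c^--\theta G_c^+),$$
where $\alpha_x\ge\lambda^H/(1+2/g)$.

If $x\ge\theta R+\sigma$ with $\sigma>0$, the last factor is at least $g\sigma$ for every $c\neq b$. If $x\le\theta R-\sigma$, it is at most $-g\sigma$ for some $c$. The term of (10) at $h$ therefore gives
$$\inf\{x:\pi_{Q_x}(b\mid h)>1/2\}=\theta R+O(\varepsilon).$$

Taking $z=z'$ gives $\theta=1$ and so estimates $R$. Every $\theta$ is then known up to $O(\varepsilon)$. For small $\varepsilon$, the estimates that are at most $\sqrt\varepsilon$ are exactly those with $\theta=0$. We describe the remaining steps for exact values and return to the error at the end.

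**Step 3: ratios.** By Lemma 1, $(zv,z'v)$ is compatible exactly when $(z,z')$ is. Dividing $\theta$ by its value with $z,z'$ exchanged gives $K(z'v)/K(zv)$. Multiplying along paths, we obtain all the numbers $K(zv,z'v)$ up to one factor for each component of the compatibility graph.

**Step 4: removing the last transition.** Let $\Omega$ be the set of state pairs that end compatible runs of a given length at least $n+1$. By Lemma 1, a pair belongs to $\Omega$ exactly when every variable at which it differs has one of the following as a parent: the decision, an affected variable at the previous time, or a same-time variable at which the pair differs. For sufficiency, let the trajectories differ at all decisions and at all their descendants before the last time. So $\Omega$ does not depend on the length, and it contains the final pairs of shorter compatible runs.

Let $\bar\Omega\subseteq\Omega$ consist of the pairs with the same background as $\bar o$, and put $\bar e=(\bar o,\bar o)$. Write $J(e,e')$ for the transition probability between pairs when both actions are $a$, and put $\kappa(e)=J(e,\bar e)\ge\eta$. Since the background is uniform, $\sum_{e'\in\bar\Omega}J(e,e')$ is the same for all $e\in\Omega$.

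Let $z,z'$ be compatible runs of length $H-3\ge n+2$ ending in $e$. For $e'=(y,y')\in\bar\Omega$,
$$K\big(z(a,y)v,\ z'(a,y')v\big)=K(z,z')\,J(e,e')\,\kappa(e').\tag{11}$$
By Lemma 2, varying $e'$ does not change the component. Dividing (11) by its value at $e'=\bar e$, we obtain the matrix
$$\Lambda(e,e')=\frac{J(e,e')\,\kappa(e')}{\kappa(e)\,\kappa(\bar e)},\qquad e,e'\in\bar\Omega.$$

Up to a positive factor, $\Lambda$ is similar to a stochastic matrix with a strictly positive column. Such a stochastic matrix has $1$ as a simple eigenvalue, and its other eigenvalues have smaller modulus. Hence $\Lambda$ has a simple dominant eigenvalue. The corresponding right eigenvector is $1/\kappa$, which is thus determined up to scale.

Multiply (11) by $1/\kappa(e')$ and sum over $e'\in\bar\Omega$. This gives $K(z,z')$ up to a factor that depends only on the component. Now fix the runs up to time $H-4\ge n+1$, their last actions and their last background values. Normalizing over the last affected values, which leaves the component unchanged, gives the kernel conditional on the new background. Since that background is uniform, we obtain $J(\cdot,\cdot\mid s,c,s',c')$ for all $(s,s')\in\Omega$ and all $c,c'$.

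**Step 5: error.** Steps 3 and 4 use finitely many sums, products, divisions by positive quantities, and the eigenvector of a simple eigenvalue. All of these are Lipschitz near the true values, so the error in $J$ is $O(\varepsilon)$.

The tests for the graph in Appendix B ask whether finitely many polynomials in $J$ vanish. For small $\varepsilon$, comparing their estimated absolute values with $\sqrt\varepsilon$ decides every test correctly. $\square$

# D Insufficiency of Interventional Knowledge

**Proof of Theorem 4.** (a) The construction is the standard one showing that CPTs do not determine counterfactuals. Let $X_i$ be the first child of $D_t$ in a topological order of the nodes at time $t$. At time $1$, its other parents have the same values in all worlds. Fix a configuration $p$ of these parents and two distinct actions $a,b$. The two-world law of $M^\circ$ determines the law of $(f_{i,1}(p,a),f_{i,1}(p,b))$.

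Choose four response functions that agree on all other inputs and take the values $(0,0)$, $(1,1)$, $(0,1)$ and $(1,0)$ on these two. Add $\sigma$ to the probabilities of the first two and subtract $\sigma$ from those of the last two. This changes that joint law and preserves every CPT.

For small $\sigma>0$, A1 still holds, and A3 holds with a margin above $2\delta$. A common $\delta$-robust agent would therefore contradict Theorem 2(a).

(b) Take $k+2$ actions and one observed binary variable $Y$, whose only parent is the decision. Let $u=Y$. In the first model the response function is uniform. In the second its law is
$$\mu(f)=2^{-(k+2)}\Big(1+\tfrac12(-1)^{\sum_cf(c)}\Big).$$
Both models satisfy A1–A3. Any $k+1$ entries of $f$ have the same joint law in both, so the $(k+1)$-world laws agree. By (7), so do the robust agents for $k$-record shifts. The $(k+2)$-world laws differ, so Theorem 1 excludes a common robust agent for $(k+1)$-record shifts when $\delta$ is small. $\square$

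**A one-step example.** Let the actions be $0,1,\dots,q$, and let $u=Y$ for a binary variable $Y$ whose only parent is the decision. For $1\le j\le q$, define a model $M_j$ as follows. With probability $\sigma>0$, the response function is uniform. Otherwise it is equally likely to be $c\mapsto\mathbb 1[c=j]$ or $c\mapsto\mathbb 1[c\ne j]$.

Every action succeeds with probability $1/2$ in every $M_j$, so these models have the same causal Bayesian network. Now select the half of the population for which action $0$ failed. In $M_j$, action $j$ succeeds there with probability $1-\sigma/2$, and every other action succeeds with probability at most $\sigma/2$.

A policy computed from the causal Bayesian network and the shift is the same in all the models. It gives probability at most $1/q$ to some $j\in\{1,\dots,q\}$. Its regret in $M_j$ is then at least $(1-\sigma)(1-1/q)$, which can be made arbitrarily close to $1$.
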